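# Bounding the Error of Reproducibility Estimates Without Exponential Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Two replicates of a high-throughput experiment can be enough to measure its reproducibility, provided that the experiment splits into many nearly independent parts. Loper et al. [2022] make this precise with a tail bound for sums of bounded random variables whose joint law is close, in $\chi^2$ divergence, to a product measure. Existing routes to their bound pass through moment-generating functions and Hoeffding's lemma. We give a self-contained proof that needs neither. The proof reweights one variable at a time so that the tail event becomes more likely, and then notes that a probability cannot exceed one. It uses the pigeonhole principle, the largest possible variance on an interval, and one application of the Cauchy–Schwarz inequality. The theorem is recovered with its original hypotheses and constants, by way of a slightly sharper bound that yields confidence intervals in closed form.

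## 1 Introduction

Cell-perturbation experiments test enormous numbers of hypotheses but are rarely run more than two or three times. To assess such experiments, Loper et al. [2022] introduced the Reproducible Sign Rate (RSR), the expected fraction of discoveries whose direction is confirmed by a second replicate. Their main technical result, Theorem 3 of that paper, bounds the error made in estimating the RSR from a single validation replicate. It extends the inequality of Hoeffding [1963] to dependent variables, at a price set by a $\chi^2$ divergence.

The original proof applies a Chernoff bound, transfers the moment-generating function to a product measure, invokes Hoeffding's lemma at two scales, and then tunes a free parameter. Later work suggests a shorter route, which is to transfer the probability of the tail event itself. Esposito and Mondelli [2023] do this with Hölder's inequality. Liu et al. [2026, Theorems 2 and 4], studying generalization error, combine Hoeffding's inequality with the $\chi^2$ transfer that is needed here, a case of the inequality of Chapman and Robbins [1951]. That combination is the simplest earlier argument we know that yields the theorem. However, Hoeffding's inequality is the zero-divergence case of the theorem and the only source of its exponential decay. The shorter route therefore leaves the analytic work inside a citation.

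This article replaces that work with a short induction. Suppose a sum of independent variables exceeds its mean on some event. Then one variable accounts for at least its share of the excess. Slightly favoring large values of that variable makes the event more likely while barely moving the mean. Repeating the step multiplies the probability of the event by a large factor, so the probability must have been small to begin with.

The closest precedent for this induction is due to Arratia and Baxendale [2015, Lemma 2.1], who iterate a one-step tail inequality obtained by size biasing. For an independent sum, size biasing also reweights a single summand [Goldstein and Rinott, 1996]. Their steps have a fixed size and give Poisson-type bounds, whereas ours are arbitrarily small and give Hoeffding's exponent exactly. Small linear reweightings are familiar from localization schemes [Chen and Eldan, 2022], and the overall pattern is that of a density increment [Roth, 1953]. Other alternatives to the usual proof are presented for Bernoulli variables [Mulzer, 2018] or give up the constant in the exponent [Steinke and Ullman, 2017, Kuszmaul, 2025]. We have not seen the present derivation elsewhere.

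We first recall the RSR and its link to sign errors (Section 2.1). The new proof consists of the induction (Section 2.2) and the transfer to dependent variables (Section 2.3). An example shows that the resulting exponents cannot be improved (Section 3). We close by comparing the ingredients of the proofs (Section 4).

## 2 Guarantees for the Reproducible Sign Rate

The setting is that of Loper et al. [2022]. A training replicate supplies a nonempty set $J$ of discoveries and, for each $j\in J$, a proposed sign $\hat Y_j\in\{-1,0,1\}$ for a real parameter $\theta_j$. These are treated as fixed. A validation replicate supplies random signs $Y_j\in\{-1,1\}$.

**Definition 1.** The *Reproducible Sign Proportion*, the *Reproducible Sign Rate*, and the *Type S error proportion* are

$$
\mathrm{RSP}=\frac{|\{j\in J: Y_j=\hat Y_j\}|}{|J|},\qquad
\mathrm{RSR}=\mathbb E[\mathrm{RSP}],\qquad
V=\frac{|\{j\in J:\hat Y_j\ne\operatorname{sign}(\theta_j)\}|}{|J|}.
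$$

### 2.1 Reproducible signs are mostly correct signs

The reason to estimate the RSR is that it controls $V$. We record this fact, Theorem 1 of Loper et al. [2022], with a condensed form of their argument. The proof of the main theorem does not depend on it.

**Definition 2.** The sign $Y_j$ is *valid* if $\mathbb P(Y_j=y)\le 1/2$ for every $y\neq\operatorname{sign}(\theta_j)$.

This is their Definition 4, with the misprint "$\theta_i<-1$" read as "$\theta_i<0$."

**Proposition 1.** *If every $Y_j$ is valid, then $V\le 2-2\,\mathrm{RSR}$.*

*Proof.* Validity gives $\mathbf 1\{\hat Y_j\ne\operatorname{sign}(\theta_j)\}\le 2-2\,\mathbb P(Y_j=\hat Y_j)$. Average over $j\in J$. □

### 2.2 Estimation under independence

Split the discoveries among $m$ subexperiments. If subexperiment $i$ contains $a_i$ discoveries and $X_i$ of them are confirmed, then $\mathrm{RSP}=\sum_iX_i/\sum_ia_i$. We therefore need tail bounds for sums of random variables $X_i\in[0,a_i]$.

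From here on, the $a_i$ may be any nonnegative reals that are not all zero. A coordinate with $a_i=0$ is constant and can be deleted without affecting any quantity below, so we take every $a_i$ to be positive. Write

$$
A=\sum_i a_i,\qquad R=\sum_i a_i^2,\qquad \xi=A^2/R,\qquad S(x)=\sum_i x_i .
$$

We will use the familiar fact that any $X\in[0,a]$ satisfies

$$
\operatorname{Var}(X)\le \mathbb E[(X-a/2)^2]\le a^2/4. \tag{1}
$$

The following statement is Theorem 2 of Hoeffding [1963]. Our contribution is its proof.

**Lemma 1.** *Let $\nu$ be a product probability measure on $\prod_i[0,a_i]$, let $T>0$, and let $H=\{S\ge \mathbb E_\nu S+T\}$. Then $\nu(H)\le e^{-2T^2/R}$.*

*Proof.* Let $\delta=T/N$, where the integer $N$ is large enough that $4\delta\le\min_i a_i$. The set $H$ stays fixed throughout.

Suppose $\pi$ is a product probability measure on the same box, and $S-\mathbb E_\pi S\ge k\delta$ on $H$. Put $z_i=x_i-\mathbb E_\pi x_i$. Then $\sum_i\int_H z_i\,d\pi\ge k\delta\,\pi(H)$. Since the shares $a_i^2/R$ sum to one, some $i$ satisfies

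$$
\int_H z_i\,d\pi\ \ge\ \frac{a_i^2}{R}\,k\delta\,\pi(H).
$$

For this $i$, define $d\pi'=(1+4\delta z_i/a_i^2)\,d\pi$. The weight is nonnegative, has mean one, and depends only on $x_i$. So $\pi'$ is again a product probability measure, and only its $i$th factor has changed. The choice of $i$ and Inequality 1 give, respectively,

$$
\pi'(H)\ge\Big(1+\frac{4k\delta^2}{R}\Big)\pi(H),
\qquad
\mathbb E_{\pi'}S-\mathbb E_\pi S=\frac{4\delta\operatorname{Var}_\pi(x_i)}{a_i^2}\le\delta .
$$

By the second inequality, $\pi'$ satisfies our supposition with $k-1$ in place of $k$.

Start from $\pi=\nu$ and take this step for $k=N,N-1,\dots,1$. The final measure gives $H$ probability at most one, so

$$
\nu(H)\prod_{k=1}^N\Big(1+\frac{4kT^2}{N^2R}\Big)\le 1 .
$$

The $N$ numbers $4kT^2/(N^2R)$ are uniformly $O(1/N)$ and sum to $(1+1/N)\,2T^2/R$. Because $\log(1+y)=y+O(y^2)$, the product tends to $e^{2T^2/R}$ as $N\to\infty$. □

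### 2.3 Estimation under weak dependence

Dependence is handled by one more reweighting, this time by the density of the joint law with respect to the product of its marginals. In the theorem below, Bounds 3 and 4 are the two conclusions of Theorem 3 of Loper et al. [2022]. Bound 2 is the sharper form that the proof produces first.

**Theorem 1.** *Let $(X_1,\dots,X_m)$ have law $\tau$, with $X_i\in[0,a_i]$ and $\mathbb E[X_i]=\mu_i$. Let $\nu$ be the product of the marginals of $\tau$. Suppose $\tau\ll\nu$, and put $D_\chi=\int(d\tau/d\nu-1)^2\,d\nu$. For every $t\ge0$,*

$$
\mathbb P\left(\left|\frac{\sum_i(X_i-\mu_i)}{A}\right|\ge t\right)\le 2e^{-2t^2\xi}+\sqrt{2D_\chi}\,e^{-t^2\xi} \tag{2}
$$

$$
\le 2\min_s\ e^{-tsA}\left(e^{s^2R/8}+\sqrt{D_\chi}\,e^{s^2R/4}\right) \tag{3}
$$

$$
\le 2\min\left\{e^{-2t^2\xi}+\sqrt{D_\chi},\ \ e^{-\frac32t^2\xi}+e^{-t^2\xi}\sqrt{D_\chi}\right\}. \tag{4}
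$$

*Proof.* The cases $t=0$ and $D_\chi=\infty$ are trivial, so we exclude them. Let $u=t^2\xi$ and $E=\{|S-\sum_i\mu_i|\ge tA\}$. The measures $\nu$ and $\tau$ have the same means. Lemma 1 with $T=tA$, applied to the coordinates $x_i$ and to their reflections $a_i-x_i$, therefore gives $\nu(E)\le2e^{-2u}$. By the Cauchy–Schwarz inequality,

$$
\tau(E)=\nu(E)+\int_E\Big(\frac{d\tau}{d\nu}-1\Big)d\nu\ \le\ \nu(E)+\sqrt{D_\chi\,\nu(E)} .
$$

This proves Bound 2.

To recover the original forms, write $s=rtA/R$. The expression minimized in Bound 3 becomes

$$
e^{-2u+u(r-4)^2/8}+\sqrt{D_\chi}\,e^{-u+u(r-2)^2/4}.
$$

Dropping the two squares shows that Bound 3 is at least Bound 2. Setting $r=4$ and $r=2$ gives the two entries of Bound 4. □

Bound 2 is a quadratic in $e^{-t^2\xi}$, so it can be inverted by hand.

**Corollary 1.** *Let $X_i$ count the confirmed discoveries among the $a_i$ discoveries of subexperiment $i$, and suppose $D_\chi\le D<\infty$. For $\beta\in(0,1)$, let*

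$$
t_\beta=\sqrt{\frac1\xi\,\log\frac{\sqrt{D+4\beta}+\sqrt D}{\sqrt2\,\beta}} .
$$

*With probability at least $1-\beta$, we have $|\mathrm{RSP}-\mathrm{RSR}|<t_\beta$. If every $Y_j$ is valid, then $V\le2-2\,\mathrm{RSP}+2t_\beta$ on the same event.*

*Proof.* With $y=\sqrt2\,e^{-t^2\xi}$, Bound 2 is at most $y^2+\sqrt D\,y$. This equals $\beta$ when $y=2\beta/(\sqrt{D+4\beta}+\sqrt D)$, that is, when $t=t_\beta$. The last claim follows from Proposition 1. □

## 3 Tightness of the exponents

Neither exponent in Bound 2 can be increased. To see this, let $\nu$ be uniform on $\{0,1\}^m$, with $a_i=1$ and $\xi=m$. Fix $D\ge0$, take $t=z/(2\sqrt m)$, and let $p=\nu(E)$ for the two-sided event $E$ above. Whenever $0<p<1/(1+D)$, the formula

$$
\frac{d\tau}{d\nu}=1+\sqrt D\,\frac{\mathbf 1_E-p}{\sqrt{p(1-p)}}
$$

defines a probability measure. Flipping all $m$ coordinates preserves $\tau$, so the product of its marginals is $\nu$. Direct calculation gives $D_\chi=D$ and

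$$
\tau(E)=p+\sqrt{Dp(1-p)}.
$$

As $m\to\infty$, the central limit theorem shows that $p$ tends to the two-sided standard normal tail at $z$. As $z\to\infty$, the logarithm of that tail is asymptotic to $-z^2/2=-2t^2\xi$. In this iterated limit, $-\log\tau(E)/(t^2\xi)$ tends to $2$ when $D=0$ and to $1$ when $D>0$. These are the two exponents in Bound 2.

## 4 Discussion

The table lists what each proof of the theorem requires once the results it cites are written out.

| Ingredient | Loper et al. [2022] | Event transfer with the usual proof of Hoeffding's inequality | This article |
|---|---|---|---|
| Markov's inequality for $e^{sS}$ | yes | yes | no |
| Factoring a moment-generating function | yes | yes | no |
| Hoeffding's lemma (two derivatives of a log-moment-generating function, then Taylor's theorem) | at two scales | at one scale | no |
| Optimizing a Chernoff parameter | twice | once | no |
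| Variance bound (Inequality 1, or its two-point case) | inside Hoeffding's lemma | inside Hoeffding's lemma | used directly |
| Cauchy–Schwarz inequality | yes | yes | yes |
| An iterated pigeonhole step and the limit of a product | no | no | yes |

The last row replaces the first four. The parameter $s$ appears in our proof only because the original statement is written in terms of it.

The saving lies in the tools and calculations required more than in the line count. A reader who takes Hoeffding's inequality on trust needs only Section 2.3, whose transfer step is classical. For a complete proof, Lemma 1 shows that means and variances suffice. It also explains the constant in the exponent: the $2$ is the $4$ from Inequality 1 multiplied by the $1/2$ from $1+2+\dots+N\sim N^2/2$.

One practical limitation carries over from the original theorem. The divergence $D_\chi$ cannot be reliably estimated from two replicates, so a bound on it remains an assumption. Corollary 1 makes it easy to report how a confidence interval for the RSR widens as that assumption is relaxed.
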